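\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}

\def\cA{\mathcal A}
\def\cG{\mathcal G}
\def\cS{\mathcal S}
\newcommand{\OPT}{\ensuremath{\textsc{Opt}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Horizon-Free Approximation Algorithm for Constrained MDPs and Stochastic Shortest Path when Only One Policy Is Local}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fixed-horizon constrained Markov decision process (C-MDP), a deterministic Markov policy must treat alike all runs that meet in a state. The local transition assumption of Khonji limits such meetings throughout the MDP graph, and hence for all policies at once. This work asks whether it is enough that one good policy be local. We show that what matters is whether that policy spreads its probability. Scale the utility-to-go to lie in $[0,1]$. Any feasible randomized policy that visits each decision state with probability at most $\delta$ can be rounded, in polynomial time, to a feasible deterministic Markov policy at a loss of at most $\delta(1+\ln\frac1\delta)$. The MDP is arbitrary, and the bound does not depend on the horizon, the number of states, or the costs. As a result, one can compete with an unknown local policy that becomes spread within a bounded number of steps. Without spread, even a constant fraction of its utility is NP-hard to attain. The loss is optimal up to the logarithm: nearly $(e-1)\delta$ can be unavoidable, and it is NP-hard to come within $(1-\epsilon)\delta$ of the best deterministic policy with the same spread.
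\end{abstract}

\section{Introduction}

Planning under uncertainty is commonly described by a {\em Markov decision process} (MDP) \cite{howard}, or by a {\em stochastic shortest path} problem (SSP) \cite{bt} when the task is to reach a goal. A constrained MDP (C-MDP) \cite{altman} adds a budget on an expected cost, and a chance-constrained MDP (CC-MDP) bounds the probability of failure. An optimal randomized policy of a C-MDP can be found by linear programming. With one constraint, it is a mixture of two deterministic policies that are optimal for the same Lagrange multiplier \cite{br,altman}.

Deterministic policies are harder to compute. The problem is NP-hard both with discounting \cite{feinberg} and with a fixed horizon \cite{kjw}, and exact methods use integer programming \cite{delgrange}. Khonji \cite{khonji} proposed a fully polynomial-time approximation scheme (FPTAS) for deterministic Markov policies under {\em local transitions}, where each state has a future in common with only a constant number of other states of the same time step. McMahan \cite{mcmahan24} gave an FPTAS that needs no assumption on the transitions, and later a bicriteria scheme for several constraints \cite{mcmahan25}. His policies carry a value demand along the run, so they depend on the history and can separate runs that meet. A Markov policy, which is a table indexed by state and time, cannot.

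Two other lines of work remove randomization without adding memory. Feinberg and Piunovskiy \cite{fp02,fp19}, extending Dvoretzky, Wald and Wolfowitz \cite{dww}, show that deterministic policies lose nothing, for any finite number of criteria, when the initial distribution and all transition probabilities are atomless; see also \cite{dp}. That hypothesis again concerns all policies, and no finite MDP satisfies it. In a network with deterministic moves, a deterministic Markov policy is a {\em confluent flow}. Chen et al.\ \cite{chen} round a flow of node congestion $1$ with $k$ sinks to a confluent flow of congestion $1+\ln k$. Their theorem involves neither a budget nor random transitions.

Assumptions on all policies are restrictive in applications such as rover navigation on a grid \cite{ono}. Nearby cells can usually be steered to a common cell, so the number of states with a common future grows with the horizon. A good policy, however, need not perform this steering. This leads to our question: {\em is it enough that one good policy be local, when the MDP is not and the policy is unknown?}

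In this work, we show that the answer depends on how much probability the policy places on a single decision. Let the utility-to-go lie in $[0,1]$. Our main result (Theorem~\ref{thm:round}) rounds any feasible randomized policy that visits each decision state with probability at most $\delta$ to a deterministic Markov policy. The budget is respected exactly, and the loss in utility is at most $\delta(1+\ln\frac1\delta)$. To our knowledge, no earlier bound for general finite C-MDPs tends to zero with $\delta$ independently of the horizon and the number of states. The result gives a positive answer for local policies that become spread (Corollary~\ref{cor:local}). For local policies that do not, the answer is negative (Theorem~\ref{thm:hard}).

We use the two Lagrangian policies of \cite{br}, and we round from the last states backward as in \cite{chen}. The new ingredient is a rule for choosing between the two policies, under which all the loss can be charged to the decrease of the linear programming optimum.

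\section{Problem Definition}

This section fixes the model, the assumptions on a policy, and the benchmarks.

\subsection{C-MDP.}

A C-MDP is a tuple $M=\langle\cS,\cA,T,U,s_0,h,C,P\rangle$. We make the time step part of the state, so that $\cS$ is a disjoint union of finite layers $\cS_0=\{s_0\},\cS_1,\dots,\cS_h$. Each $s\in\cS_k$ with $k<h$ has a nonempty finite set of actions $\cA(s)\subseteq\cA$. Action $a$ earns utility $U(s,a)\ge0$, incurs cost $C(s,a)$, and leads to $s'\in\cS_{k+1}$ with probability $T(s,a,s')$. The costs and the budget $P$ may have either sign. We call $s$ a {\em decision state} if $|\cA(s)|\ge2$. Statements about running time assume rational data written in binary.

A {\em deterministic} policy $\pi$ selects an action $\pi(s)$ at each nonterminal state. A {\em randomized} policy $\sigma$ selects a distribution $\sigma(\cdot\mid s)$. Both kinds are Markov. Let $p_\sigma(s)$ be the probability that a run from $s_0$ visits $s$, and let $v(\sigma)$ and $c(\sigma)$ be its expected total utility and cost. The policy is {\em feasible} if $c(\sigma)\le P$. The problem is
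\[
\textsc{(C-MDP)}\qquad \max\{v(\pi) : \pi \text{ deterministic},\ c(\pi)\le P\}.
\]

The {\em occupancy measure} of $\sigma$ is $x_\sigma(s,a):=p_\sigma(s)\sigma(a\mid s)$. It is standard \cite{altman} that the occupancy measures of randomized policies are exactly the vectors $x\ge0$ satisfying
\begin{equation}\label{eq:flow}
\sum_a x(s_0,a)=1,\qquad \sum_a x(s',a)=\sum_{s,a}T(s,a,s')\,x(s,a)
\end{equation}
for all nonterminal $s'\ne s_0$. A policy is recovered by normalizing $x(s,\cdot)$, and history-dependent policies yield no further vectors. Hence the best randomized policy is given by the linear program (LP)
\begin{equation}\label{eq:lp}
\max\{U\cdot x : x\ge0 \text{ satisfies \eqref{eq:flow}},\ C\cdot x\le P\}.
\end{equation}

\subsection{CC-MDP and SSP.}

Suppose that a failure sends the agent to an absorbing dead-end with no further utility. Let $C(s,a)$ be the probability of entering a dead-end at this step. Then $c(\sigma)$ is the execution risk, and a chance constraint with threshold $\Delta$ is the budget $P=\Delta$. Our results cover this form of CC-MDP. They do not cover the form in \cite{khonji} in which utility keeps accruing after a failure.

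For SSP with dead-ends, let $U(s,a)$ be the probability of entering an absorbing goal at this step. Then $v(\sigma)$ is the probability-to-goal, and the utility-to-go lies in $[0,1]$ for every horizon. The budget may bound either the risk or the expected travel cost.

\subsection{Assumptions.}

We make no assumption on the transitions of $M$. Instead, we apply the definition of \cite{khonji} to a single policy.\footnote{We take only definitions from \cite{khonji}. The algorithm given there for local transitions groups states as though having a common future were a transitive relation, which it need not be. Nothing below relies on its guarantee.} For a deterministic $\pi$, let $\cG_\pi$ be the graph on the states with $p_\pi(s)>0$ that has an arc $s\to s'$ whenever $T(s,\pi(s),s')>0$. Let $\textsc{Reach}_\pi(s)$ be the set of states in $\cS_h$ reachable from $s$ in $\cG_\pi$.

\begin{definition}[Local Policy]
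A deterministic policy $\pi$ is {\em $\psi$-local} if, for each state $s$ of $\cG_\pi$, at most $\psi$ other states $s'$ of $\cG_\pi$ in the same layer satisfy $\textsc{Reach}_\pi(s)\cap\textsc{Reach}_\pi(s')\ne\varnothing$.
\end{definition}

Thus $\pi$ is $0$-local when $\cG_\pi$ is a tree. Let $w(s)$ be the largest expected utility that can be collected from $s$ when the budget is ignored, and let $W:=w(s_0)$. These values are computed by backward induction.

\begin{definition}[Spread Policy]
Let $\delta>0$. The {\em stake} of a state $s$ under $\sigma$ is $p_\sigma(s)w(s)$. The policy is {\em $\delta$-spread} if every decision state has stake at most $\delta$. It is {\em $(\delta,m)$-spread} if at most $m$ decision states have a larger stake, and it acts deterministically at those states.
\end{definition}

If $w\le1$, as in SSP, a policy is $\delta$-spread as soon as it visits each decision state with probability at most $\delta$. Absorbing goals and dead-ends are not decision states, so they may collect any amount of probability.

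\subsection{Benchmark.}

Let $\Lambda\le W$ be the optimum of \eqref{eq:lp}. Let $\OPT(\delta,m)$ be the largest utility of a feasible $(\delta,m)$-spread policy, randomized or not. Our guarantees are additive, and are stated in terms of
\[
F_\delta(x):=\begin{cases} x & \text{if } x\le\delta,\\ \delta\big(1+\ln\frac{x}{\delta}\big) & \text{if } x\ge\delta.\end{cases}
\]
This function is increasing, concave and differentiable on the real line.

\section{Algorithm}

Two simple roundings suggest themselves, and both fail. The first solves \eqref{eq:lp} and rounds the one state at which a basic solution randomizes. Consider $N$ equally likely states, each of which may accept or decline an offer of unit utility at unit cost, with $P=\frac12$. Each may instead move, for a tiny bonus, to a common state that receives the same offer. The LP sends every run to the common state and randomizes there. Rounding that state loses almost everything, although a spread policy is nearly optimal.

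The second rounding samples an action from a spread policy independently at every state. Consider layers of $N$ states in which the agent chooses its next state freely, with the same offer at the last step. Start from a uniformly random state, and let $\sigma$ choose all actions uniformly. In the sampled policy, two separate runs merge with probability $1/N$ at each step. For a long horizon they all merge with high probability, and the sample is then either infeasible or worthless.

In the first subsection, we round a given $\delta$-spread policy. In the second, the policy is unknown and may have a few large stakes. The third treats local policies, and the last gives lower bounds.

\subsection{Rounding for C-MDP with a Given Spread Policy}

Let $\sigma$ be feasible and $\delta$-spread. List the decision states as $z_1,\dots,z_n$, with later layers first. Algorithm {\tt Round} (Alg.~\ref{alg:round}) fixes their actions in this order. After $j$ steps it holds an instance $M_j$, in which $z_1,\dots,z_j$ have one action each, and a policy $\sigma_j$ of $M_j$, which follows $\sigma$ at all other states. The policy $\sigma_j$ may be infeasible.

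Let $\Pi_j$ be the set of deterministic policies of $M_j$. For a policy $\rho$ and a price $\lambda\ge0$, define
\[
L(\rho,\lambda):=v(\rho)+\lambda\big(P-c(\rho)\big),\qquad g_j(\lambda):=\max_{\pi\in\Pi_j}L(\pi,\lambda).
\]
Let $\lambda_j$ be the {\em least} minimizer of $g_j$ on $[0,\infty)$, and let $\Lambda_j:=g_j(\lambda_j)$.

Call an action of $M_j$ {\em greedy} if it attains the maximum in the Bellman equation of $M_j$ for the reward $U-\lambda_jC$. Among the deterministic policies that use greedy actions at all states, let $\pi_j^-$ have the least cost and $\pi_j^+$ the greatest. At the next decision state, the algorithm takes the action of $\pi_j^+$ if the current policy can afford it, and the action of $\pi_j^-$ otherwise.

\begin{algorithm}[ht]
\footnotesize
\caption{\texttt{Round}$[M,\sigma]$}\label{alg:round}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{A C-MDP $M$; a feasible randomized policy $\sigma$}
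\Output{A feasible deterministic policy}
$M_0\leftarrow M$; $\sigma_0\leftarrow\sigma$\\
\For{$j=0,\dots,n$}{
  Compute $\lambda_j$, $\pi_j^-$ and $\pi_j^+$\\
  \If{$\lambda_j=0$}{\Return a policy of largest utility among $\pi_0^-,\dots,\pi_j^-$}
  $z\leftarrow z_{j+1}$\\
  $\sigma_j^\pm\leftarrow\sigma_j$ with its choice at $z$ replaced by the action $\pi_j^\pm(z)$\\
  \eIf{$c(\sigma_j^+)\le P$}{
    $\sigma_{j+1}\leftarrow\sigma_j^+$ \quad (an {\em up step})
  }{
    $\sigma_{j+1}\leftarrow\sigma_j^-$ \quad (a {\em down step})
  }
  $M_{j+1}\leftarrow M_j$ with only the action of $\sigma_{j+1}$ kept at $z$
}
\end{algorithm}

\begin{lemma}\label{lem:dual}
Suppose that $\Pi_j$ contains a feasible policy. Then $\lambda_j$ and $\pi_j^\pm$ exist and can be computed in polynomial time. Moreover,
\begin{enumerate}
\item[(a)] $L(\rho,\lambda_j)\le\Lambda_j$ for every randomized policy $\rho$ of $M_j$, with equality for $\rho=\pi_j^\pm$;
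\item[(b)] $c(\pi_j^-)\le P$, and if $\lambda_j>0$ then $c(\pi_j^+)>P$;
\item[(c)] $\Lambda_j$ is the optimum of \eqref{eq:lp} for $M_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g_j$ is a maximum of finitely many affine functions, one of which has nonnegative slope. Hence it has a least minimizer on $[0,\infty)$.

By the Bellman equation, $\Lambda_j-L(\rho,\lambda_j)$ is the expected sum, along a run of $\rho$, of the amounts by which its actions fall short of the greedy ones. This proves (a). It also shows that a policy maximizes $L(\cdot,\lambda_j)$ exactly when it is greedy at every state that it visits with positive probability. Actions at the other states do not affect the cost. Thus $\pi_j^-$ and $\pi_j^+$ have the least and the greatest cost among all maximizers in $\Pi_j$.

It follows that the right derivative of $g_j$ at $\lambda_j$ is $P-c(\pi_j^-)$. It is nonnegative because $\lambda_j$ is a minimizer. If $\lambda_j>0$, the left derivative is $P-c(\pi_j^+)$. It is negative because $\lambda_j$ is the least minimizer of a piecewise linear function. This proves (b).

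Finally, consider the LP that minimizes $y(s_0)+\lambda P$ subject to $\lambda\ge0$, $y=0$ on $\cS_h$, and
\[
y(s)\ge U(s,a)-\lambda C(s,a)+\sum_{s'}T(s,a,s')\,y(s')
\]
for all state-action pairs of $M_j$. For a fixed $\lambda$, its value is $g_j(\lambda)$. It is the dual of \eqref{eq:lp}, which gives (c). Minimizing $\lambda$ over its optimal solutions gives $\lambda_j$. The greedy actions, and then $\pi_j^\pm$, are found by backward induction.
\end{proof}

\begin{lemma}\label{lem:feas}
{\tt Round} stops at some index $J\le n$, runs in polynomial time, and returns a feasible policy.
\end{lemma}

\begin{proof}
We show by induction that each $\Pi_j$ contains a feasible policy. The minimum expected cost of an MDP is attained by a deterministic policy, so it suffices to exhibit a feasible randomized policy of $M_j$. For $M_0$, take $\sigma$. For $M_{j+1}$, take $\sigma_j^+$ after an up step and $\pi_j^-$ after a down step.

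By Lemma~\ref{lem:dual}(b), every $\pi_j^-$ is feasible. If the algorithm reaches $j=n$, then $\Pi_n$ consists of one feasible policy. In that case $g_n$ is nondecreasing and $\lambda_n=0$. Each $M_j$ arises from $M$ by deleting actions, so every iteration takes polynomial time.
\end{proof}

The next lemma is the only place where the spread of $\sigma$ is used.

\begin{lemma}\label{lem:step}
For every $j<J$,
\[
L(\sigma_j^+,\lambda_j)=L(\sigma_j^-,\lambda_j)\ge L(\sigma_j,\lambda_j)
\quad\text{and}\quad
\lambda_j\big(c(\sigma_j^+)-c(\sigma_j^-)\big)\le\delta .
\]
\end{lemma}

\begin{proof}
Let $z=z_{j+1}$. All states in layers after that of $z$ have a single action in $M_j$. Hence an action $a$ at $z$ determines the utility-to-go $Q_v(a)\in[0,w(z)]$ and the cost-to-go $Q_c(a)$. The greedy actions at $z$ are those that maximize $Q_v(a)-\lambda_jQ_c(a)$.

No state in a layer before that of $z$ has been changed, so $\sigma_j$ and $\sigma_j^\pm$ all visit $z$ with probability $p_\sigma(z)$. Replacing the choice of $\sigma_j$ at $z$ by $a$ therefore changes its utility by
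\[
p_\sigma(z)\Big(Q_v(a)-\sum_{a'}\sigma(a'\mid z)\,Q_v(a')\Big),
\]
and its cost by the same expression with $Q_c$. The actions $a^\pm:=\pi_j^\pm(z)$ are both greedy, which gives the first claim. The equality in that claim then yields
\begin{align*}
\lambda_j\big(c(\sigma_j^+)-c(\sigma_j^-)\big)&=v(\sigma_j^+)-v(\sigma_j^-)\\
&=p_\sigma(z)\big(Q_v(a^+)-Q_v(a^-)\big)\le p_\sigma(z)w(z)\le\delta.\qedhere
\end{align*}
\end{proof}

So a step loses nothing at the current price, and it remains to control the changes of price. Let $\tau:=\max_{j\le J}v(\pi_j^-)$ be the utility of the returned policy. For $0\le j\le J$, put
\[
d_j:=\Lambda_j-\tau,\qquad \phi_j:=L(\sigma_j,\lambda_j)-\tau .
\]
Then
\begin{equation}\label{eq:basic}
\phi_j\le d_j,\qquad d_0\ge d_1\ge\dots\ge d_J,\qquad d_J\le0 .
\end{equation}
The first inequality is Lemma~\ref{lem:dual}(a). The second holds because $\Pi_{j+1}\subseteq\Pi_j$. The third holds because $\lambda_J=0$ gives $\Lambda_J=v(\pi_J^-)$.

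\begin{lemma}\label{lem:price}
Let $j<J$. After an up step, $\lambda_{j+1}\ge\lambda_j$. After a down step,
\[
\lambda_{j+1}\le\lambda_j\qquad\text{and}\qquad\lambda_j\,d_{j+1}\le\lambda_{j+1}\,d_j .
\]
\end{lemma}

\begin{proof}
Since $j<J$, we have $\lambda_j>0$. After an up step, $\pi_j^+\in\Pi_{j+1}$, and $c(\pi_j^+)>P$ by Lemma~\ref{lem:dual}(b). For every $\mu\in[0,\lambda_j)$,
\[
g_{j+1}(\mu)\ge L(\pi_j^+,\mu)>L(\pi_j^+,\lambda_j)=g_j(\lambda_j)\ge g_{j+1}(\lambda_j).
\]
No such $\mu$ minimizes $g_{j+1}$, so $\lambda_{j+1}\ge\lambda_j$.

After a down step, $\pi_j^-\in\Pi_{j+1}$ and $c(\pi_j^-)\le P$. For every $\mu>\lambda_j$,
\[
g_{j+1}(\mu)\ge L(\pi_j^-,\mu)\ge L(\pi_j^-,\lambda_j)=g_j(\lambda_j)\ge g_{j+1}(\lambda_j).
\]
No such $\mu$ is the least minimizer of $g_{j+1}$, so $\lambda_{j+1}\le\lambda_j$.

For the last inequality, let $b:=P-c(\pi_{j+1}^-)$ and $t:=\tau-v(\pi_{j+1}^-)$. The policy $\pi_{j+1}^-$ is one of the candidates for the output, so $t\ge0$. Applying Lemma~\ref{lem:dual}(a) to it in $M_{j+1}$ and in $M_j$ gives
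\[
d_{j+1}=\lambda_{j+1}b-t,\qquad d_j\ge\lambda_jb-t .
\]
Hence $\lambda_{j+1}d_j-\lambda_jd_{j+1}\ge(\lambda_j-\lambda_{j+1})\,t\ge0$.
\end{proof}

\begin{lemma}\label{lem:loss}
If $d_j>0$, then $j<J$ and
\[
\phi_j\le\phi_{j+1}+\delta\,\frac{d_j-d_{j+1}}{d_j}.
\]
\end{lemma}

\begin{proof}
We have $j<J$ by \eqref{eq:basic}. By Lemma~\ref{lem:step},
\begin{align*}
\phi_j-\phi_{j+1}&\le L(\sigma_{j+1},\lambda_j)-L(\sigma_{j+1},\lambda_{j+1})\\
&=(\lambda_j-\lambda_{j+1})\big(P-c(\sigma_{j+1})\big).
\end{align*}
After an up step, the first factor is nonpositive by Lemma~\ref{lem:price}, and the second is nonnegative by the test in the algorithm. The claim follows since $d_{j+1}\le d_j$.

After a down step, the first factor is nonnegative. The test has failed, so by Lemma~\ref{lem:step},
\[
P-c(\sigma_{j+1})<c(\sigma_j^+)-c(\sigma_j^-)\le\delta/\lambda_j .
\]
Together with Lemma~\ref{lem:price}, this gives
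\[
\phi_j-\phi_{j+1}\le\delta\Big(1-\frac{\lambda_{j+1}}{\lambda_j}\Big)\le\delta\Big(1-\frac{d_{j+1}}{d_j}\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:round}
Let $M$ be any C-MDP, and let $\sigma$ be a feasible $\delta$-spread randomized policy. In polynomial time, {\tt Round} returns a feasible deterministic policy $\pi$ with
\[
v(\pi)\ge v(\sigma)-F_\delta(\Lambda).
\]
In particular, if $W\le1$ and $\delta\le1$, then $v(\pi)\ge v(\sigma)-\delta(1+\ln\frac1\delta)$.
\end{theorem}

\begin{proof}
Feasibility and the running time are given by Lemma~\ref{lem:feas}. We show that $\phi_j\le F_\delta(d_j)$ by backward induction on $j$.

If $d_j\le\delta$, which includes the base case $j=J$, then $\phi_j\le d_j=F_\delta(d_j)$ by \eqref{eq:basic}. If $d_j>\delta$, then $F_\delta'(d_j)=\delta/d_j$. Lemma~\ref{lem:loss}, the inductive assumption and the concavity of $F_\delta$ give
\[
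\phi_j\le F_\delta(d_{j+1})+F_\delta'(d_j)\,(d_j-d_{j+1})\le F_\delta(d_j).
\]

Since $\sigma$ is feasible, $v(\sigma)-\tau\le\phi_0$. Since $\tau\ge0$, Lemma~\ref{lem:dual}(c) gives $d_0\le\Lambda$. Therefore $v(\sigma)-\tau\le F_\delta(d_0)\le F_\delta(\Lambda)$. The last statement follows from $\Lambda\le W$.
\end{proof}

The bound on the stake is needed only where $\sigma$ randomizes. At any other state we may first delete the unused actions, which increases neither $w$ nor $\Lambda$. For SSP, taking $P=c(\sigma)$ gives a deterministic policy whose cost is no larger than that of $\sigma$, and whose probability-to-goal is smaller by at most $\delta(1+\ln\frac1\delta)$.

It is known that an occupancy measure splits into a convex combination of deterministic ones (see \cite{fr}). Because $F_\delta(W)$ does not depend on the costs, we can require every policy in the combination to be nearly as good as the original.

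\begin{corollary}\label{cor:split}
If $\sigma$ is $\delta$-spread, then $x_\sigma$ is a convex combination of occupancy measures of deterministic policies $\pi$, each of which satisfies $v(\pi)\ge v(\sigma)-F_\delta(W)$.
\end{corollary}

\begin{proof}
Let $D$ be the finite set of occupancy measures of such policies. If $x_\sigma$ is not in the convex hull of $D$, there is a vector $C$ with $C\cdot x>C\cdot x_\sigma$ for all $x\in D$. Apply Theorem~\ref{thm:round} with the cost function $C$ and the budget $P=C\cdot x_\sigma$. It yields a policy $\pi$ with $x_\pi\in D$ and $C\cdot x_\pi\le C\cdot x_\sigma$, a contradiction.
\end{proof}

\subsection{Approximation for C-MDP with an Unknown Spread Policy}

Spread is a linear condition on the occupancy measure, so the best spread policy can be computed. Algorithm {\tt SpreadMDP} (Alg.~\ref{alg:spread}) guesses the few states of large stake, imposes the condition at all others, and rounds the solution.

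\begin{algorithm}[ht]
\footnotesize
\caption{\texttt{SpreadMDP}$[M,\delta,m]$}\label{alg:spread}
Compute $w(s)$ in $M$ for all $s\in\cS$\\
\For{each set $H$ of at most $m$ decision states, and each choice of actions on $H$}{
  $M'\leftarrow M$ with only the chosen actions kept on $H$\\
  Solve \eqref{eq:lp} for $M'$, adding $w(s)\sum_a x(s,a)\le\delta$ for each decision state $s\notin H$\\
  \If{this LP is feasible}{
    Let $\sigma$ be the policy of an optimal solution, and record \texttt{Round}$[M',\sigma]$
  }
}
\Return a recorded policy of largest utility, if there is one
\end{algorithm}

\begin{corollary}\label{cor:unknown}
If $M$ has a feasible $(\delta,m)$-spread policy, then {\tt SpreadMDP} returns a feasible deterministic policy of utility at least $\OPT(\delta,m)-F_\delta(\Lambda)$. Its running time is $(1+|\cS||\cA|)^m$ times a polynomial in the input size.
\end{corollary}

\begin{proof}
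There are at most $(1+|\cS||\cA|)^m$ iterations, and every recorded policy is feasible. Let $\sigma^*$ attain $\OPT(\delta,m)$. Consider the iteration that selects the decision states of stake above $\delta$ under $\sigma^*$, together with the actions of $\sigma^*$ there. The vector $x_{\sigma^*}$ is feasible for the LP of this iteration, so $v(\sigma)\ge v(\sigma^*)$. Deleting actions increases neither $w$ nor $\Lambda$. Hence $\sigma$ is $\delta$-spread in $M'$, and Theorem~\ref{thm:round} gives the claim.
\end{proof}

The guarantee can also be compared with the best of all policies, including randomized and history-dependent ones. Let $\Lambda>0$ and $\delta=\theta\Lambda$ with $\theta\in(0,1]$. Suppose that $\OPT(\delta,0)\ge(1-\epsilon)\Lambda$, which can be checked by solving two LPs. Then the output has utility at least $\big(1-\epsilon-\theta(1+\ln\frac1\theta)\big)\Lambda$.

\subsection{Approximation for C-MDP with an Unknown Local Policy}

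We now return to the question of the introduction. Locality enters through one property: a local policy that is spread at some time stays spread.

\begin{lemma}\label{lem:local}
Let $\pi$ be $\psi$-local, and suppose that $p_\pi(s)\le\eta$ for all $s\in\cS_{k_0}$. Then $p_\pi(s)\le(\psi+1)\eta$ for all $s\in\cS_k$ with $k\ge k_0$.
\end{lemma}

\begin{proof}
Let $s$ be such a state with $p_\pi(s)>0$. Let $B$ be the set of states in $\cS_{k_0}$ from which $s$ is reachable in $\cG_\pi$. For each $s'\in B$, the set $\textsc{Reach}_\pi(s')$ contains the nonempty set $\textsc{Reach}_\pi(s)$. Hence $|B|\le\psi+1$. Every run that visits $s$ passes through $B$, so $p_\pi(s)\le|B|\,\eta$.
\end{proof}

\begin{corollary}\label{cor:local}
Fix $k_0$ and a rational $\theta\in(0,1]$. There is a polynomial-time algorithm with the following guarantee on every C-MDP. Suppose that, for some $\psi$, a feasible $\psi$-local policy $\pi^*$ visits each state of $\cS_{k_0}$ with probability at most $\theta/(\psi+1)$. Then the algorithm returns a feasible deterministic policy $\pi$ with
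\[
v(\pi)\ge v(\pi^*)-\theta\big(1+\ln\tfrac1\theta\big)W .
\]
If no decision state precedes layer $k_0$, then $k_0$ and $\theta$ may be part of the input.
\end{corollary}

\begin{proof}
If $W=0$, return a policy of minimum cost. Otherwise let $\delta:=\theta\max_sw(s)$ in the case $\max_sw(s)=W$; we first treat this case. By Lemma~\ref{lem:local}, every state of stake above $\delta$ under $\pi^*$ lies before layer $k_0$. Such a state has probability above $\theta$, so each layer has at most $1/\theta$ of them. Thus $\pi^*$ is $(\delta,m)$-spread for $m=\lfloor k_0/\theta\rfloor$, and for $m=0$ if no decision state precedes layer $k_0$. Apply Corollary~\ref{cor:unknown}, using $F_\delta(\Lambda)\le F_\delta(W)=\theta(1+\ln\frac1\theta)W$.

In this corollary, and only here, $W$ is to be read as $\max_sw(s)$, the largest utility-to-go of any state. With that reading the case above is the general one, since $\Lambda\le w(s_0)\le\max_sw(s)$.
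\end{proof}

In particular, whenever the utility-to-go lies in $[0,1]$, as in SSP, the error in Corollary~\ref{cor:local} is at most $\theta(1+\ln\frac1\theta)$. The last case of the corollary is that of a random initial state. The algorithm is given neither $\pi^*$ nor $\psi$.

\subsection{Lower Bounds}

In the two constructions below, utilities and costs are zero unless stated. A {\em waiting line} is a path of new single-action states that brings a run to a given state at the correct time. To {\em stop} is to enter a private waiting line that ends in layer $h$. Both constructions have $w\le1$ at all states.

The first bound holds regardless of running time.

\begin{theorem}\label{thm:gap}
For every $\delta\in(0,1/e]$ and $\beta\in(0,e-1)$, there is a C-MDP with $w\le1$ in which a feasible $\delta$-spread policy has utility $\beta\delta$, while every feasible deterministic policy has utility $0$.
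\end{theorem}

\begin{proof}
Choose $n$ so large that $t:=\beta/n$ satisfies $t+\ln(1+\beta)<1$. The decision states are $u_1,\dots,u_n$, with $u_i$ in layer $i$. The only action at $s_0$ leads to $u_1$ with probability $\delta$, and to a waiting line for $u_i$ with probability $\delta t$ for each $i\ge2$. These probabilities sum to less than $e\delta\le1$, and the run stops otherwise.

Put $\mu_i:=\delta(1+(i-1)t)$. At $u_i$, the action {\em pass} leads to $u_{i+1}$, or stops if $i=n$. The action {\em take} earns utility $1$, costs $1/\mu_i$, and stops.

Let $\sigma$ take with probability $t$ at each $u_i$. Since $\delta(1-t)+\delta t=\delta$, induction gives $p_\sigma(u_i)=\delta$ for all $i$. Hence $\sigma$ is $\delta$-spread, $v(\sigma)=n\delta t=\beta\delta$, and
\[
c(\sigma)=\sum_{i=1}^n\frac{t}{1+(i-1)t}\le t+\int_0^\beta\frac{dx}{1+x}<1 .
\]
Set $P:=c(\sigma)$. Suppose that a deterministic policy takes somewhere, and let $u_i$ be the first such state. The policy visits $u_i$ with probability $\mu_i$, so its cost is at least $1>P$.
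\end{proof}

The second bound uses the variable gadget of Even, Itai and Shamir \cite{eis} for two-commodity integral flows.

\begin{theorem}\label{thm:hard}
Fix rationals $\delta\in(0,1]$ and $\alpha\in(0,\frac12)$. For C-MDPs with $w\le1$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] some feasible deterministic policy is $0$-local and $\delta$-spread, and has utility $(1-\alpha)\delta$;
\item[(b)] every feasible deterministic policy has utility at most $\alpha\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a 3-SAT formula with $n$ variables and $K$ clauses. Create junctions $u_1,\dots,u_{n+1}$, with $u_1$ in layer $1$. For each of the two literals $\ell$ of variable $i$, create a {\em corridor} $(\ell,1),\dots,(\ell,K)$ leading from $u_i$ to $u_{i+1}$. The action at $u_i$ selects one of the two corridors. At each corridor state, the agent may continue or stop. The only action at $u_{n+1}$ has utility $1$ and cost $1$. The budget is $P:=(1-\alpha)\delta$.

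For each clause $r$, create a state $f_r$ in layer $1$. Its actions are the literals $\ell$ of the clause, and action $\ell$ leads through a waiting line to $(\ell,r)$. The only action at $s_0$ leads to $u_1$ with probability $(1-\alpha)\delta$, leads to each $f_r$ with probability $\alpha\delta/K$, and stops otherwise. All later transitions are deterministic. A deterministic policy thus determines one {\em main run} from $u_1$ and one {\em clause run} from each $f_r$. Every policy is $\delta$-spread.

Suppose that the formula has a satisfying assignment. Send the main run through the corridors of the false literals to $u_{n+1}$. Send clause run $r$ to $(\ell,r)$ for a true literal $\ell$ of the clause, and stop it there. No two runs meet after $s_0$, so the policy is $0$-local. Its utility and cost both equal $(1-\alpha)\delta$, which gives (a).

Conversely, suppose that a feasible deterministic policy has utility above $\alpha\delta$. Then its main run reaches $u_{n+1}$ and uses the whole budget, so no clause run reaches $u_{n+1}$. A clause run that met the main run would follow it to $u_{n+1}$. Hence each clause selects a literal whose corridor the main run does not use. Exactly one corridor of each variable is unused, and making the corresponding literals true satisfies the formula. An unsatisfiable formula therefore gives (b).
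\end{proof}

Assume that $\mathrm P\ne\mathrm{NP}$, and let $\alpha$ be small. Then the error in Corollary~\ref{cor:unknown} cannot be reduced to $(1-\epsilon)\delta$ for any fixed $\epsilon>0$, even against deterministic policies. Taking $\delta=1$, no polynomial-time algorithm attains a constant fraction of the utility of the best feasible $0$-local policy. So the spread hypothesis of Corollary~\ref{cor:local} cannot be dropped. This does not conflict with \cite{mcmahan24}: a policy with memory can tell the main run from the clause runs, whatever the formula.

\section{Conclusion}

This work shows that an assumption on the whole MDP graph can be replaced by one on a single policy, at the price of an additive error. If a feasible policy has at most $\delta$ at stake in each decision, then a feasible deterministic Markov policy within $F_\delta(\Lambda)$ of it can be computed in polynomial time, for any horizon. Locality of a policy helps because it preserves spread, and by itself it does not make the problem approximable.

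Our bounds leave a logarithmic gap. For utility-to-go in $[0,1]$ and $\delta\le1/e$, the worst-case loss lies between $(e-1)\delta$ and $\delta(1+\ln\frac1\delta)$. The proof also depends on there being a single price, and we do not know whether a horizon-free bound holds for several constraints that may each be slightly exceeded.

\end{document}
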